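# AN INTEGRAL TEST FOR ALIASING IN DISCRETELY OBSERVED I.I.D. DIFFUSIONS WITH SPACE-TIME DEPENDENT DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent copies of the scalar diffusion $dX=[b(X)+\mu(t,X)]dt+dW$ are recorded at finitely many fixed dates, which include $0$ and $\tau$. The initial law has full support. The function $b$ is known and may be superlinear. It satisfies growth conditions, and $bb'+b''/2$ is nondecreasing up to a bounded term. The unknown function $\mu$ is bounded, vanishes as $|x|\to\infty$ and satisfies a smoothness condition. We prove that the law of the data identifies $\mu$ on $[0,\tau]\times\mathbb R$ if and only if $\int dx/(1+|b(x)|)=\infty$. If the integral diverges, two observations per path suffice, and a minimum contrast estimator is consistent on bounded compact classes. If it converges, we construct an infinite-dimensional family of drifts which no observation outside a prescribed time window can distinguish from $\mu=0$. These drifts do not come from a change of clock or of state variable.

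**Keywords and phrases:** Aliasing. Discrete observations. Identifiability. Inhomogeneous diffusions. Non-intersecting bridges. Nonparametric drift estimation.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent copies of the solution of

$$dX(t)=\big[b(X(t))+\mu(t,X(t))\big]dt+dW(t),\qquad 0\le t\le\tau, \tag{1}$$

where $b$ is known and $\mu$ is an unknown function of two variables. All paths are observed at the same dates $0=s_0<\dots<s_q=\tau$, which stay fixed as $N\to\infty$. Our question is whether such data determine the drift between the dates. Two drifts giving the same law to the data are called *aliases*.

Nonparametric drift estimation from i.i.d. paths has mostly been studied for continuous or high-frequency records, see Comte and Genon-Catalot (2020) and Denis *et al.* (2021). Comte and Genon-Catalot (2023) treat the drift $\sum_{j\le K}\alpha_j(t)g_j(x)$, with known Lipschitz $g_j$, under continuous observation. Among their closing remarks are discrete sampling and a general drift $\mu(t,x)$. Mohammadi *et al.* (2021) need only two observations per path in linear models, but their dates are random and fill the interval. At a fixed step, Gobet *et al.* (2004) recover time-homogeneous coefficients by a spectral method. When the dates are fixed and the drift depends on time, none of these methods applies, and identifiability is the first thing to settle.

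A related analytic problem asks whether the map from initial to final states determines a time-dependent potential. Uniqueness was proved by Caro and Ruiz (2023) for the Schrödinger equation and by Alberola *et al.* (2026) for the heat equation. Both results concern dimension at least two and super-exponentially decaying potentials. In dimension one, Grinevich (1997) shows that the scattering transform of the heat operator is nonsingular for real, exponentially decaying potentials. These works perturb the free equation, so no confining term is present.

We show that confinement decides the answer, through the quantity

$$I(b)=\int_{\mathbb R}\frac{dx}{1+|b(x)|}. \tag{2}$$

Our assumptions are growth and convexity conditions on $b$ and full support of $X(0)$. The drift $\mu$ ranges over a class $\mathcal M_0$ of smooth functions vanishing at spatial infinity. Then *the model is identifiable if and only if $I(b)=\infty$*, whatever the dates. Thus two dates determine a space-time perturbation of the Ornstein-Uhlenbeck drift $-x$, while no finite grid does so for the double-well drift $x-x^3$. The threshold lies between $-x\log|x|$ and $-x(\log|x|)^{1+\varepsilon}$.

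If $I(b)<\infty$, the unperturbed process returns from both infinities in finite time. The equation for its survival function then has bounded solutions $\Phi$ with compact support in time. We show that adding the drift $-\partial_x\log(1+\Phi)$ divides every survival function by $1+\Phi$, so that its effect disappears exactly when $\Phi$ does. Such null solutions go back to Tychonoff (1935), and we build them in the manner of the moment method of Fattorini and Russell (1971). The division is a Doob transform of the Siegmund (1976) dual. These operations are combined in Assiotis *et al.* (2019), and they amount to a binary Darboux transformation (Matveev and Salle, 1991).

If $I(b)=\infty$, we start from the formula of Karlin and McGregor (1959). A ratio of determinants of the observable transition density gives the probability that a bridge stays above $n$ non-intersecting bridges. We place the endpoints of these bridges so that their top curve shrinks to a half-line $\{t\}\times(-\infty,z]$. In the limit, the ratio gives the probability that $X(t)>z$ at the unobserved date $t$. The top curve is controlled by a comparison of heights, as in Corwin and Hammond (2014), and by a comparison of gaps. The second idea is due to Aggarwal and Huang (2023) for Brownian bridges, and we prove the version needed for a convex potential.

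Section 2 contains the assumptions and two preliminary facts. The results are stated in Section 3 and illustrated in Section 4. Section 5 lists their limits. Proofs are in Section 6, and the Appendix states the external results we use.

## 2. Notation, assumptions and preliminary results

**Notation.** Primes denote derivatives of functions of one variable, and $\beta=b+\mu$ is the total drift. The solution of (1) is $X^\mu$. Its transition density is $p^\mu_{s,t}(x,y)$, and $p^\mu=p^\mu_{0,\tau}$. We set

$$S^\mu_x(t,z)=\mathbb P\big(X^\mu(t)>z\mid X^\mu(0)=x\big).$$

The superscript $\mu$ is dropped when no confusion is possible. For increasing $n$-tuples $\mathbf x,\mathbf y$, we write $D^\mu(\mathbf x;\mathbf y)=\det[p^\mu(x_i,y_j)]_{i,j\le n}$. The constant $C$ may change from line to line.

### 2.1. Assumptions

**[H1]** $b\in C^2(\mathbb R)$, $\;xb(x)\le C(1+x^2)$ and $|b'|\le C(1+|b|)$.

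**[H2]** There is a convex function $V_0\in C^2(\mathbb R)$ such that $bb'+\frac12b''-V_0'$ is bounded.

**[H3]** $X(0)$ is independent of $W$. Its law has support $\mathbb R$ and does not depend on $\mu$.

Let $\mathcal M$ be the set of bounded $\mu\in C^{1,2}([0,\tau]\times\mathbb R)$ for which

$$\mathcal F\mu:=\partial_t\mu+\partial_x\big(b\mu+\tfrac12\mu^2+\tfrac12\partial_x\mu\big)$$

is bounded. Let $\mathcal M_0$ be the set of $\mu\in\mathcal M$ such that $\mu(t,x)\to0$ as $|x|\to\infty$, for each $t$. It contains all compactly supported $C^{1,2}$ functions. No smallness is required.

### 2.2. Survival functions, bridges and determinants

Put $B(t,x)=\int_0^x\beta(t,w)dw$ and $V=\partial_tB+\frac12(\beta^2+\partial_x\beta)$.

**Proposition 1.** *Assume* [H1] *and let $\mu\in\mathcal M$.*

*(i) Equation (1) does not explode. For $t>0$, $S_x(t,z)$ is continuous in $x$. For any initial law, the survival function $S(t,z)$ of $X(t)$ is a classical solution, for $t>0$, of*

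$$\partial_tS=\tfrac12\partial_z^2S-\beta\,\partial_zS. \tag{3}$$

*(ii) If* [H2] *also holds, then $|\partial_xV-V_0'|\le L$ for some $L$. The transition densities are positive and continuous. The bridges of $X$ are Brownian bridges reweighted by $\exp(-\int_0^\tau V(t,\omega(t))dt)$.*

**Lemma 1.** *Assume* [H1]-[H2] *and $\mu\in\mathcal M$. For increasing $\mathbf x,\mathbf y$, let $Z_i$ be independent bridges of $X$ from $x_i$ to $y_i$, and let $\mathcal N=\{Z_1<\dots<Z_n\text{ on }[0,\tau]\}$. For $0<t<\tau$ and bounded Borel $\chi$,*

$$\det\Big[\int p_{0,t}(x_i,w)\chi(w)p_{t,\tau}(w,y_j)dw\Big]=\prod_ip(x_i,y_i)\;\mathbb E\Big[\mathbf 1_{\mathcal N}\prod_i\chi(Z_i(t))\Big]. \tag{4}$$

*In particular, $D(\mathbf x;\mathbf y)=\mathbb P(\mathcal N)\prod_ip(x_i,y_i)>0$.*

## 3. Identification and aliasing of the drift

### 3.1. The criterion

**Theorem 1.** *Assume* [H1]-[H3] *and fix dates $0=s_0<\dots<s_q=\tau$, $q\ge1$. The following are equivalent.*

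1. *$I(b)=\infty$.*
2. *The map from $\mu$ to the law of $(X^\mu(s_0),\dots,X^\mu(s_q))$ is injective on $\mathcal M_0$.*
3. *The drift $\mu=0$ has no other alias in $\mathcal M_0$.*

This follows from the two more precise theorems below.

### 3.2. Hidden drifts when the integral converges

**Theorem 2.** *Assume* [H1] *and $I(b)<\infty$, and let $0<t_1<t_2<\tau$. There is an infinite-dimensional vector space $\mathcal H$ of bounded functions $\Phi(t,x)$, vanishing for $t\notin(t_1,t_2)$, with the following properties. For $\Phi\in\mathcal H$ with $\inf\Phi>-1$, the drift*

$$\mu=-\partial_x\log(1+\Phi) \tag{5}$$

*belongs to $\mathcal M_0$, and*

$$S^\mu_x(t,z)=\frac{S^0_x(t,z)}{1+\Phi(t,z)}\qquad\text{for all }t,x,z. \tag{6}$$

*Moreover:*

*(a) For any initial law, $(X^\mu(t))_{t\notin(t_1,t_2)}$ and $(X^0(t))_{t\notin(t_1,t_2)}$ have the same law.*

*(b) Given $(t_0,x_0)\in(t_1,t_2)\times\mathbb R$, one can choose $\Phi$ so that $\mu(t_0,x_0)\ne0$.*

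*(c) If $\Phi\neq0$, there are no increasing homeomorphisms $\theta$ of $[0,\tau]$ and $\varphi_t$ of $\mathbb R$ such that $(X^\mu(\theta(t)))_t$ and $(\varphi_t(X^0(t)))_t$ have the same law from every starting point.*

By (a) and (b), when $I(b)<\infty$ no value of $\mu$ at an unobserved date can be estimated consistently over $\mathcal M_0$.

### 3.3. Identification when the integral diverges

The main step recovers transition probabilities at an intermediate date from $p$.

**Proposition 2.** *Assume* [H1]-[H2] *and $\int_{-\infty}^0dx/(1+|b|)=\infty$. Let $\mu,\tilde\mu\in\mathcal M$ and $(t,z)\in(0,\tau)\times\mathbb R$. There are $\tilde z\in\mathbb R$ and, along a sequence $n\to\infty$, increasing $n$-tuples $\mathbf x^n,\mathbf y^n$ whose largest entries tend to $-\infty$, such that for all $u,v\in\mathbb R$,*

$$\frac{D^\mu(\mathbf x^n,u;\mathbf y^n,v)}{D^\mu(\mathbf x^n;\mathbf y^n)}\longrightarrow\int_z^\infty p^\mu_{0,t}(u,w)\,p^\mu_{t,\tau}(w,v)\,dw. \tag{7}$$

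*With the same tuples, (7) also holds for $(\tilde\mu,\tilde z)$ in place of $(\mu,z)$.*

In the larger class $\mathcal M$, an alias may arise from adding to the path a deterministic function which vanishes at $0$ and $\tau$. When $I(b)=\infty$, there are no others.

**Theorem 3.** *Assume* [H1]-[H2] *and $I(b)=\infty$. For $\mu,\tilde\mu\in\mathcal M$, we have $p^\mu=p^{\tilde\mu}$ if and only if there is $c\in C^1([0,\tau])$, with $c(0)=c(\tau)=0$, such that*

$$b(x+c(t))+\tilde\mu(t,x+c(t))=b(x)+\mu(t,x)+c'(t)\qquad\text{for all }t,x. \tag{8}$$

*If moreover $\mu,\tilde\mu\in\mathcal M_0$, this forces $\mu=\tilde\mu$.*

### 3.4. Consequences for estimation

We first return to additive drifts.

**Corollary 1.** *Assume* [H1]-[H3] *and let $\mu=\sum_{j\le K}\alpha_j(t)g_j(x)$ with $\alpha_j\in C^1([0,\tau])$.*

*(a) If $I(b)=\infty$ and the $g_j\in C^2_c(\mathbb R)$ are linearly independent, the law of $(X(0),X(\tau))$ identifies $\alpha_1,\dots,\alpha_K$.*

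*(b) Let $b=0$, and let the $g_j$ be $C^2$ with $g_j,g_j',g_j''$ bounded. Then identifiability holds if and only if $1,g_1,\dots,g_K$ are linearly independent.*

Now let $(\psi_k)$ be continuous functions on $\mathbb R^2$, bounded by $1$, which separate probability measures. Define the contrast

$$U_N(\mu)=\sum_{k\ge1}2^{-k}\Big|\frac1N\sum_{i=1}^N\Big(\psi_k(X_i(0),X_i(\tau))-\int\psi_k(X_i(0),y)\,p^\mu(X_i(0),y)\,dy\Big)\Big|.$$

It does not involve the initial law.

**Corollary 2.** *Assume* [H1]-[H3] *and $I(b)=\infty$. Let $\mathcal K\subset\mathcal M_0$ contain the true drift, be uniformly bounded, and be compact for locally uniform convergence. Almost surely, any sequence of minimizers of $U_N$ over $\mathcal K$ converges to the true drift, locally uniformly on $[0,\tau]\times\mathbb R$.*

## 4. Examples

Assumption [H2] holds as soon as $bb'+b''/2$ is, near each end of the line, either bounded or smooth and nondecreasing. This covers the first three examples, in which identifiability refers to $\mathcal M_0$.

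**(1) Power growth.** Let $b(x)=-\operatorname{sgn}(x)|x|^\kappa(\log|x|)^a$ for large $|x|$, with $\kappa>0$. The model is identifiable exactly when $\kappa<1$, or $\kappa=1$ and $a\le1$.

**(2) Polynomials.** For a polynomial $b$ satisfying [H1], the model is identifiable exactly when the degree is at most one.

**(3) Logistic growth.** The logarithm of the solution of $dY=Y(r-Y)dt+YdW$ has drift $b(x)=r-\frac12-e^x$. It comes down from $+\infty$ in finite time. The model is nevertheless identifiable, because one divergent end is enough.

**(4) Reflection.** The mechanism of Theorem 2 is explicit for Brownian motion reflected in $[0,1]$. Take $a$ compactly supported in $(t_1,t_2)$ and of Gevrey order less than $2$, and set

$$\Phi(t,x)=\varepsilon\sum_{k\ge0}\frac{2^ka^{(k)}(t)\,x^{2k+1}}{(2k+1)!}.$$

Then $\partial_t\Phi=\frac12\partial_x^2\Phi$ and $\Phi(t,0)=0$. Survival functions now solve (3) with boundary values $1$ and $0$. For small $\varepsilon$, Step 4 of Section 6.2 applies and gives (6).

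## 5. Concluding remarks

The convexity assumption [H2] is used only to prove identification. We expect that, for a general non-explosive homogeneous drift, the condition $I(b)=\infty$ should be replaced by the existence of a natural boundary in Feller's sense. We have not proved this.

Theorem 2 produces aliases of $\mu=0$. It does not show that every drift has an alias. The drifts (5) are also not claimed to be additive, so a given additive submodel may remain identifiable when $I(b)<\infty$.

Finally, Corollary 2 gives no rate. The reconstruction (7) uses the far tails of the data, and it would be useful to know how the optimal rate depends on the speed at which (2) diverges.

## 6. Proofs

### 6.1. Proofs of Proposition 1 and Lemma 1

The drift is locally Lipschitz and $x\beta(t,x)\le C(1+x^2)$, so there is no explosion. By Itô's formula, $S$ solves (3) in the sense of distributions. Interior parabolic regularity makes it a classical solution. In particular $X(t)$ has no atom for $t>0$. Continuity in $x$ then follows from continuous dependence on the starting point.

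By the formulas of Girsanov and Itô, the law of $X$ started at $x$ has density

$$\exp\Big(B(\tau,\omega(\tau))-B(0,x)-\int_0^\tau V(t,\omega(t))dt\Big)$$

with respect to Wiener measure. We have $\partial_xV=bb'+\frac12b''+\mathcal F\mu$, which gives the bound by $L$. Since $V_0$ is convex, $V\ge-C(1+|x|)$. Conditioning on $\omega(\tau)$ and using dominated convergence proves (ii), and the same argument applies on subintervals.

For (4), expand the determinant as a signed sum of integrals over Brownian bridges. On configurations where two paths meet, exchange these two paths after the first meeting. This changes the sign and preserves the weight $\prod_i\chi(\omega_i(t))\exp(-\sum_i\int V(r,\omega_i(r))dr)$. Only $\mathcal N$ remains. This is the argument of Karlin and McGregor (1959); see O'Connell and Warren (2016) for its use with a potential. □

### 6.2. Proof of Theorem 2

The function $1/(1+|b|)$ is Lipschitz and integrable, so $|b(x)|\to\infty$ as $|x|\to\infty$. If $b$ pointed outward near one end, [H1] would give $|b|\le C|x|$ there, contradicting $I(b)<\infty$. Hence $xb(x)<0$ for large $|x|$.

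Let $\pi\propto\exp(2\int_0^xb)$ be the invariant density, $F$ its distribution function, and $\nu(dx)=2\,dx/\pi(x)$. Put

$$\mathcal Lh=\tfrac12h''-bh'=\tfrac\pi2(h'/\pi)'.$$

As $b'/b^2\to0$, l'Hôpital's rule gives $F(1-F)/\pi\sim1/(2|b|)$ at both ends. Therefore

$$\int F(1-F)\,d\nu<\infty. \tag{9}$$

**Step 1: an entire family of eigenfunctions.** Let $h_0=F$ and

$$h_{k+1}(x)=\int_{-\infty}^x(F(x)-F(y))\,h_k(y)\,\nu(dy).$$

The function $h_k$ increases, as $x\to\infty$, to

$$\int_{y_1<\dots<y_k}F(y_1)\big(F(y_2)-F(y_1)\big)\cdots\big(1-F(y_k)\big)\,d\nu^{\otimes k}.$$

The integrand equals $\det[G(y_i,y_j)]$, where $G(x,y)=F(x\wedge y)(1-F(x\vee y))$. This kernel is continuous and positive definite, and by (9) it has finite trace on $\mathbb L^2(\nu)$. Let $\gamma_j>0$ be its eigenvalues, so that $\sum\gamma_j<\infty$. The Fredholm expansion gives

$$E(w):=\sum_kh_k(\infty)w^k=\prod_j(1+\gamma_jw).$$

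We have $\mathcal Lh_0=0$ and $\mathcal Lh_{k+1}=h_k$. So $u(x,w)=\sum_kh_k(x)w^k$ is entire in $w$, solves $\mathcal Lu=wu$, and has limits $0$ and $E(w)$ at $x=-\infty$ and $x=+\infty$. It satisfies

$$|u(x,w)|\le E(|w|)=e^{o(|w|)},\qquad |u(x,i\xi)|^2\le F(x)\,|E(i\xi)|^2\quad(\xi\in\mathbb R). \tag{10}$$

Indeed, $\mathcal L|u|^2=|\partial_xu|^2\ge0$ when $w=i\xi$. Hence $|u|^2$ is a convex function of $F(x)\in(0,1)$, which gives the second bound.

**Step 2: null solutions.** Let $\mathcal A$ be the space of real $a\in C_c^\infty(t_1,t_2)$ such that $\hat a(\xi)E(i\xi)$ decays faster than any power, where $\hat a(\xi)=\int a(t)e^{-i\xi t}dt$.

This space contains probability densities supported in any given subinterval. To see it, note that

$$\Big(\frac{\sin2y}{2y}\Big)^2(1+y^2)=\cos^2y\,\frac{\sin^2y}{y^2}+\sin^2y\cos^2y\le1.$$

It therefore suffices to convolve a narrow smooth density with the uniform laws on $[-2\gamma_j,2\gamma_j]$, $j>J$, for $J$ large. In particular $\mathcal A$ is infinite-dimensional.

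For $a\in\mathcal A$, define

$$\Phi(t,x)=\frac1{2\pi}\int e^{i\xi t}\,\hat a(\xi)\,u(x,i\xi)\,d\xi,$$

where $2\pi$ is the usual constant, and let $\mathcal H$ be the set of these functions. The map $a\mapsto\Phi$ is linear and injective, and $\Phi$ is real.

By the first bound in (10) and the Paley-Wiener theorem, $\Phi(\cdot,x)$ is supported in the convex hull of the support of $a$. By the second bound, every $\partial_t^k\Phi$ is bounded, and $\Phi\to0$ as $x\to-\infty$ uniformly in $t$. On compact sets of $x$, the equation for $u$ bounds its first two derivatives by $C(1+|\xi|)|E(i\xi)|$. We may thus differentiate under the integral, and

$$\partial_t\Phi=\mathcal L\Phi.$$

**Step 3: the drift belongs to $\mathcal M_0$.** Suppose that $y'=2by+f$ with $f$ bounded. Then $|y|\le C/(1+|b|)$. Indeed, for large $x$ and large $A$, the function $A/|b|$ is a supersolution of $y'=-2|b|y+\|f\|_\infty$. The other end is symmetric.

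Let $\phi=\partial_x\Phi$. Then

$$\partial_x\phi=2b\phi+2\partial_t\Phi,\qquad \partial_x^2\phi=2b\,\partial_x\phi+2b'\phi+2\partial_t\phi.$$

The first equation and its time derivative show that $\phi$ and $\partial_t\phi$ are $O(1/(1+|b|))$, uniformly in $t$. The second equation and [H1] give the same bound for $\partial_x\phi$. They then show that $\partial_x^2\phi$ is bounded.

Put $H=1+\Phi$. The drift $\mu=-\phi/H$ is $C^{1,2}$, is bounded, vanishes at infinity, and has $\partial_x^2\mu$ bounded. From $\partial_tH=\mathcal LH$ we get

$$-\partial_t\log H+b\mu+\tfrac12\mu^2+\tfrac12\partial_x\mu=\partial_x\mu.$$

Differentiating in $x$ gives $\mathcal F\mu=\partial_x^2\mu$. So $\mu\in\mathcal M_0$.

**Step 4: proof of (6) and (a).** Start both processes from the same atomless law, and let $S^\mu,S^0$ be their survival functions. By (3) and (5),

$$\mathcal L(HS^\mu)=S^\mu\mathcal LH+H\big(\mathcal LS^\mu-\mu\,\partial_zS^\mu\big)=\partial_t(HS^\mu).$$

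So $HS^\mu-S^0$ solves $\partial_tf=\mathcal Lf$, is continuous on $[0,\tau]\times\mathbb R$, and vanishes at $t=0$. It tends to $0$ as $z\to\pm\infty$, uniformly in $t$, since $H$ is bounded and tends to $1$ at $-\infty$. By the maximum principle it is zero.

Letting the initial law shrink to a point gives (6). The same argument started at time $t_1$ shows that the two transition kernels from $t_1$ to $t_2$ coincide. As $\mu=0$ outside $(t_1,t_2)$, this proves (a).

**Step 5: proof of (b) and (c).** If $a$ is a probability density, then $\int\phi(t,x_0)dt=\partial_xu(x_0,0)=\pi(x_0)>0$. Take $a$ with narrow support, translate it so that $\phi(t_0,x_0)\neq0$, and multiply it by a small constant. This proves (b).

Suppose that $\theta$ and $\varphi_t$ as in (c) exist. Let $(P_t)$ be the semigroup of $X^0$. By (6),

$$P_{\theta(t)}\mathbf 1_{(\varphi_t(z),\infty)}=H(\theta(t),\varphi_t(z))\;P_t\mathbf 1_{(z,\infty)}.$$

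The semigroup is self-adjoint on $\mathbb L^2(\pi)$, hence injective, and we can cancel $P_{t\wedge\theta(t)}$. If $\theta(t)\ne t$, a continuous function then equals almost everywhere a nonzero multiple of the indicator of a half-line, which is impossible. So $\theta(t)=t$ and $H(t,\varphi_t(z))=1$ for all $t,z$. This means $\Phi=0$. □

### 6.3. Non-intersecting bridges in a convex potential

In Sections 6.3 to 6.5, we assume [H1]-[H2]. By Brownian scaling we take $\tau=1$.

Let $U(t,w)$ be continuous, $C^1$ in $w$ and bounded below by $-C(1+|w|)$. The *$U$-ensemble* from $\mathbf x$ to $\mathbf y$ is the law of $n$ independent Brownian bridges from $x_i$ to $y_i$, conditioned on $\omega_1<\dots<\omega_n$ and reweighted by $\exp(-\sum_i\int U(t,\omega_i(t))dt)$. It has *floor* $f$, a smooth function lying below the endpoints, if we also condition on $\omega_1>f$.

Its *grid version* imposes the constraints only at the multiples of $\delta=2^{-k}$ and replaces integrals by Riemann sums. By dominated convergence, the grid version converges in total variation as $\delta\to0$, and its mean paths converge uniformly. In the same way, the law (weakly) and the mean paths (uniformly) depend continuously on the endpoints.

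**Lemma 2.** *Consider a $U$-ensemble without floor, and a $\bar U$-ensemble with endpoints at least as high and with floor $f$, possibly $f=-\infty$. If $\partial_wU\ge\partial_w\bar U$ on $\{w\ge f(t)\}$, the first is stochastically smaller than the second.*

*Proof.* Let $\rho,\bar\rho$ be the densities of the grid values in the grid versions. We check, factor by factor, that

$$\rho(\omega)\bar\rho(\bar\omega)\le\rho(\omega\wedge\bar\omega)\,\bar\rho(\omega\vee\bar\omega).$$

For the Gaussian factors, this is the submodularity of $(w_1-w_2)^2$. The ordering constraints are stable under $\wedge$ and $\vee$, and the floor is respected by $\omega\vee\bar\omega$. For the potentials, it holds because $U-\bar U$ is nondecreasing above $f$. Apply Theorem A and let $\delta\to0$. □

From now on the endpoints are

$$x_i=x-\frac{n-i}n,\qquad y_i=y-\frac{n-i}n,\qquad n\ge2.$$

Let $\Gamma^0$ be the top curve of the $V_0$-ensemble and $m(t)=\mathbb E\Gamma^0(t)$. Thus $m(0)=x$ and $m(1)=y$.

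**Lemma 3.** *We have $\mathbb E\|\Gamma^0-m\|_\infty\le1$. There are a sequence $e_n\to\infty$ and a nondecreasing function $A$, depending only on $V_0$, such that, whenever $m$ attains its maximum $h$ at a time $s$,*

$$m(t)\le h+A(h)-\tfrac12e_n(t-s)^2,\qquad 0\le t\le1. \tag{11}$$

*Proof.* **Step 1: regularization and concentration.** Write $d_i=\omega_{i+1}-\omega_i$ for the gaps. Multiply the density of the grid version by $\exp(-\delta\sum_{i,j}\varepsilon/d_i(j\delta))$. We obtain a density proportional to $e^{-\mathcal E}$ on the convex set where all gaps are positive. The ensemble is recovered by letting $\varepsilon\to0$ and then $\delta\to0$. Until Step 4, $m$ denotes the mean top curve of this approximation.

This density is log-concave with respect to the law of independent Brownian bridges. Apply Theorem B to the maximum norm of the top curve. The expected supremum norm of a standard bridge is $\sqrt{\pi/2}\,\log2<1$, so the first claim follows in the limit. Theorem B also gives

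$$\mathbb E\exp\big(\lambda(\omega_n(t)-m(t))\big)\le e^{\lambda^2/8}.$$

By [H1], $|b|+|b'|\le Ce^{C|w|}$. By [H2], $V_0=\frac12(b^2+b')+O(1+|w|)$. Convexity then yields $|V_0'(w)|\le Ce^{C|w|}$ and $V_0'(w)\le C(1+e^{Cw})$. Consequently,

$$\mathbb EV_0'(\omega_n(t))\le C(1+e^{Cm(t)}), \tag{12}$$

with $C$ depending only on $V_0$.

**Step 2: a convex potential reduces the gaps.** Let $\Delta_\delta$ be the second difference in $t$ divided by $\delta^2$, and let $R(d)=\varepsilon/d^2$. In an auxiliary time $r$, consider the Langevin dynamics

$$d\omega_i=\big[\Delta_\delta\omega_i-V_0'(\omega_i)+R(d_{i-1})-R(d_i)\big]dr+\sqrt{2/\delta}\;dW_i.$$

There is one Brownian motion for each $i$ and each interior grid point, and $R(d_0)=R(d_n)=0$ by convention. The drift equals $-\nabla\mathcal E/\delta$.

The solution exists for all $r$. By convexity, the generator applied to the squared distance from the minimizer of $\mathcal E$ is bounded above, which excludes explosion. Let $d_*$ be the smallest gap. On bounded sets, $|\nabla\mathcal E|^2\ge cd_*^{-4}-C$, while the Laplacian of $\mathcal E$ is $O(1+d_*^{-3})$. So the generator applied to $\mathcal E$ is bounded above there, which excludes collisions. As $\mathcal E$ is strongly convex, the solution converges in law to the density proportional to $e^{-\mathcal E}$.

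The drift of the gap $d_i$ is

$$\Delta_\delta d_i+2R(d_i)-R(d_{i-1})-R(d_{i+1})-\big[V_0'(\omega_{i+1})-V_0'(\omega_i)\big].$$

The bracket is nonnegative. The remaining expression is nondecreasing in every gap other than the one considered.

Run also the *free* dynamics, with $V_0$ replaced by $0$, from the same point and with the same noise. The difference $\zeta=d^{\rm free}-d$ is differentiable and starts from $0$. It satisfies $\zeta'\ge J(r)\zeta$, where $J(r)$ is a locally bounded matrix with nonnegative off-diagonal entries. Hence $\zeta\ge0$. Letting $r\to\infty$, each gap is stochastically smaller than its free counterpart. Since $R$ is decreasing,

$$\mathbb ER(d_{n-1}(t))\ge\mathbb ER(d^{\rm free}_{n-1}(t)). \tag{13}$$

**Step 3: curvature of the mean.** The density $e^{-\mathcal E}$ vanishes on the boundary, so integration by parts gives $\mathbb E\nabla\mathcal E=0$. For the top curve, this reads

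$$\Delta_\delta m=\mathbb EV_0'(\omega_n)-\mathbb ER(d_{n-1}).$$

Subtract the same identity for the free ensemble and use (12) and (13). We get $\Delta_\delta(m-m^{\rm free})\le C(1+e^{Cm})$. Passing to the limit, we find for the ensembles themselves that

$$m(t)-m^{\rm free}(t)-\tfrac12K_h\,t^2\ \text{ is concave},\qquad K_h=C(1+e^{Ch}),\quad h=\max m. \tag{14}$$

**Step 4: the free ensemble.** Let $\mathsf H$ be a Hermitian Brownian motion started at $\operatorname{diag}(\mathbf x)$. By Theorem C, the free ensemble is the eigenvalue process of $\mathsf H$ given that $\mathsf H(1)$ has spectrum $\mathbf y$. Write

$$\mathsf H(t)=(1-t)\mathsf H(0)+t\,\mathsf H(1)+\mathsf B(t).$$

The matrix $\mathsf B(t)$ is independent of $\mathsf H(1)$ and has the law of $\sqrt{t(1-t)}\,\mathsf G$, where $\mathsf G=\mathsf H(1)-\mathsf H(0)$.

Let $e_n$ be the expected largest eigenvalue of $\mathsf G$. It tends to infinity, since this eigenvalue dominates $n$ independent standard Gaussian diagonal entries. The endpoints lie in $(x-1,x]$ and $(y-1,y]$. Weyl's inequality therefore gives

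$$-1\le m^{\rm free}(t)-(1-t)x-ty-e_n\sqrt{t(1-t)}\le0.$$

The conditioning proves this for almost every final spectrum in $(y-1,y]$, and continuity extends it to all.

The second derivative of $\sqrt{t(1-t)}$ is at most $-2$. With (14), this yields

$$m\Big(\frac{s+t}2\Big)-\frac{m(s)+m(t)}2\ge\frac{e_n}4(t-s)^2-1-\frac{K_h}8.$$

As $m((s+t)/2)\le h=m(s)$, we obtain (11) with $A(h)=2+K_h/4$. □

The next lemma is the only place where the divergence of the integral is used.

**Lemma 4.** *Assume $\int_{-\infty}^0dx/(1+|b|)=\infty$. Fix $n$, $t\in(0,1)$ and $h_1<h_2$. There is $x_*\le h_1$ such that $m\le h_1$ on $[0,t]$ whenever $x=x_*$ and $y\le h_2$. Likewise, there is $y_*\le h_1$ such that $m\le h_1$ on $[t,1]$ whenever $y=y_*$ and $x\le h_2$.*

*Proof.* We first show that

$$\int_{-\infty}^0(1+V_0^+)^{-1/2}=\infty. \tag{15}$$

Suppose not. Since $V_0$ is monotone near $-\infty$, we would have $V_0(w)/w^2\to\infty$ there. Then $V_0\sim\frac12(b^2+b')\le C(1+|b|)^2$, so $1/(1+|b|)$ would be integrable near $-\infty$. This contradicts the assumption.

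Solve $f''=V_0'(f)$ backward in time from $f(1)=h_2$ and $f'(1)=v$, where $v>\kappa:=V_0'(h_2)^+$. As long as the solution exists, $f\le h_2$ and $f'\ge v-\kappa$. Conservation of $f'^2-2V_0(f)$ gives

$$f'\le C_v\,(1+V_0^+(f))^{1/2}.$$

By (15), $f$ cannot reach $-\infty$ in finite time. So $f$ is defined on $[0,1]$, and $f\le h_2-(v-\kappa)(1-t)$ on $[0,t]$.

Take $x_*=f(0)$. Apply Lemma 2 with $U=V_0$, with $\bar U(r,w)=V_0'(f(r))\,w$, with floor $f$, and with upper endpoints $f(0)+i$ and $f(1)+i$. Its hypothesis holds by convexity of $V_0$.

By the Cameron-Martin formula, the upper ensemble is $f$ plus $n$ Brownian bridges from $i$ to $i$, conditioned to stay positive and ordered. Hence $m\le f+C_n$, where $C_n$ depends only on $n$. It remains to take $v$ large. The second assertion follows by time reversal. □

### 6.4. Proof of Proposition 2

Let $V,\tilde V$ be the potentials of $\mu,\tilde\mu$, and let $L$ be a common constant in Proposition 1. Let $\Gamma,\tilde\Gamma$ be the top curves of the $V$- and $\tilde V$-ensembles with the endpoints above.

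**Step 1: both curves stay near $m$.** Put $k(r)=Lr(1-r)/2$. By the Cameron-Martin formula, shifting the $V_0$-ensemble by $\pm k$ gives the ensemble with potential $V_0(w\mp k(r))\mp Lw$. By convexity,

$$V_0'(w-k)-L\le\partial_wV\le V_0'(w+k)+L.$$

By Lemma 2, $\Gamma$ lies stochastically between $\Gamma^0-k$ and $\Gamma^0+k$. Lemma 3 and Markov's inequality then give, for closed $T\subset[0,1]$ and $\lambda>0$,

$$\mathbb P\big(|\max_T\Gamma-\max_Tm|>L+\lambda\big)\le2/\lambda. \tag{16}$$

The same bound holds for $\tilde\Gamma$.

**Step 2: choice of the endpoints.** Define

$$\eta(x,y)=\arctan z-\mathbb E\arctan(\max\Gamma).$$

By (16), there are $h_1<h_2$, independent of $n,x,y$, such that $\max m=h_1$ implies $\eta>0$, and $\max m=h_2$ implies $\eta<0$. Let $h(x,y)$ be the projection of $\max m+\eta$ onto $[h_1,h_2]$.

On the rectangle $[x_*,h_2]\times[y_*,h_2]$ given by Lemma 4, consider the continuous functions

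$$f_1=\max_{[0,t]}m-h,\qquad f_2=\max_{[t,1]}m-h.$$

We have $f_1\le0$ on the side $x=x_*$. We have $f_1\ge0$ on the side $x=h_2$, because $m(0)=x$. The same holds for $f_2$ in the variable $y$. By the Poincaré-Miranda theorem, $f_1$ and $f_2$ have a common zero. It defines $\mathbf x^n,\mathbf y^n$, and we index the corresponding curves by $n$.

At this point, $\max m_n=h\in[h_1,h_2]$, so $h$ is the projection of $h+\eta$. If $\eta>0$, this forces $h=h_2$, and if $\eta<0$, it forces $h=h_1$. Both are excluded, so $\eta=0$.

The maximum of $m_n$ is attained at two times $s'\le t\le s''$. By (11), $s''-s'\le(2A(h_2)/e_n)^{1/2}$. Using (11) again, $m_n\to-\infty$ uniformly outside every neighbourhood of $t$. In particular, the endpoints tend to $-\infty$.

By (16), the maximum of $\Gamma_n$ outside any neighbourhood of $t$ tends to $-\infty$ in probability, while $\max\Gamma_n$ is tight. The same is true of $\tilde\Gamma_n$. Along a subsequence, $\max\Gamma_n$ and $\max\tilde\Gamma_n$ converge in law to real variables $M$ and $\tilde M$, with

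$$\mathbb E\arctan M=\arctan z. \tag{17}$$

**Step 3: the limit of the determinants.** Put $\chi(w)=\mathbb P(M<w)$. Let $f$ be a continuous function such that $f(t)$ is not an atom of $M$. Near $t$ it is almost constant, and away from $t$ it exceeds $\Gamma_n$ with probability tending to one. Hence

$$\mathbb P(f>\Gamma_n\text{ on }[0,1])\to\chi(f(t)). \tag{18}$$

Let $K_n(u,v)$ be the ratio in (7). Let $Z$ be a bridge of $X^\mu$ from $u$ to $v$, independent of $\Gamma_n$. For large $n$, Lemma 1 gives $K_n(u,v)=p(u,v)\,\mathbb P(Z>\Gamma_n)$. Since $Z(t)$ has a density, (18) gives

$$K_n(u,v)\to K(u,v):=\int p_{0,t}(u,w)\chi(w)p_{t,1}(w,v)\,dw. \tag{19}$$

**Step 4: the height $M$ is deterministic.** Take $u_1<u_2$ and $v_1<v_2$. Let $Z_1,Z_2$ be independent bridges from $u_i$ to $v_i$, independent of $\Gamma_n$. Put $\mathcal N=\{Z_1<Z_2\}$ and $c_0=p(u_1,v_1)p(u_2,v_2)$.

The matrix $[K_n(u_i,v_j)]$ is the Schur complement of the $n\times n$ block in the matrix defining $D(\mathbf x^n,u_1,u_2;\mathbf y^n,v_1,v_2)$. By Lemma 1,

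$$\det[K_n(u_i,v_j)]=\frac{D(\mathbf x^n,u_1,u_2;\mathbf y^n,v_1,v_2)}{D(\mathbf x^n;\mathbf y^n)}=c_0\,\mathbb P(\mathcal N,\ Z_1>\Gamma_n).$$

By (18), the right side tends to $c_0\,\mathbb E[\mathbf 1_{\mathcal N}\chi(Z_1(t))]$. By (19) and (4), the left side tends to $c_0\,\mathbb E[\mathbf 1_{\mathcal N}\chi(Z_1(t))\chi(Z_2(t))]$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal N}\,\chi(Z_1(t))\,\big(1-\chi(Z_2(t))\big)\big]=0.$$

The laws of the $Z_i$ are equivalent to those of Brownian bridges. So, on $\mathcal N$, the pair $(Z_1(t),Z_2(t))$ charges every open subset of $\{w_1<w_2\}$. There is thus no open interval on which $0<\chi<1$, and $M$ is constant. By (17), $M=z$, and (19) becomes (7).

Steps 3 and 4 apply equally to $\tilde\mu$ and show that $\tilde M$ is a constant $\tilde z$. □

### 6.5. Proof of Theorem 3

If (8) holds, then $X^\mu(t)+c(t)$ solves (1) with drift $\tilde\mu$, so $p^\mu=p^{\tilde\mu}$.

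Conversely, let $p^\mu=p^{\tilde\mu}$. Replacing $X$ by $-X$ if necessary, we may assume that (2) diverges at $-\infty$. Fix $(t,z)\in(0,1)\times\mathbb R$. The left side of (7) is the same for both drifts, hence so is its limit. Integrating over $v$, we find a number $\varphi(t,z)$ such that

$$S_u(t,z)=\tilde S_u(t,\varphi(t,z))\qquad\text{for all }u, \tag{20}$$

where $S=S^\mu$ and $\tilde S=S^{\tilde\mu}$.

The transition densities are positive. The implicit function theorem, applied for one value of $u$, shows that $\varphi\in C^{1,2}$ and $\partial_z\varphi>0$. Insert (20) into (3), and use (3) for $\tilde S$ with $\tilde\beta=b+\tilde\mu$. This gives

$$\tfrac12\big(1-(\partial_z\varphi)^2\big)\,(\partial_z^2\tilde S_u)(t,\varphi)=\big[\tilde\beta(t,\varphi)-\partial_t\varphi+\tfrac12\partial_z^2\varphi-\beta\,\partial_z\varphi\big]\,(\partial_z\tilde S_u)(t,\varphi).$$

The coefficients do not depend on $u$. Suppose that $\partial_z\varphi\ne1$ at some point $(t,z)$. Then all the densities $p^{\tilde\mu}_{0,t}(u,\cdot)$ have the same logarithmic derivative on an interval, so they are proportional there. This contradicts the positivity of the $2\times2$ determinants in Lemma 1, applied on $[0,t]$.

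Hence $\varphi(t,z)=z+c(t)$, and the bracket vanishes. This is (8) for $0<t<1$. By (20), $c(t)$ is the difference of the medians of the two processes started at $0$. It tends to $0$ as $t\to0$. It also tends to $0$ as $t\to1$, since $p^\mu=p^{\tilde\mu}$. By (8), $c$ is then $C^1$ on $[0,1]$.

Finally, let $\mu,\tilde\mu\in\mathcal M_0$, and suppose that $c\not\equiv0$. By (8), the limit

$$\ell(a)=\lim_{x\to\infty}\big(b(x+a)-b(x)\big)$$

exists for all $a$ in the range of $c$, and $c'=\ell(c)$. The set of $a$ for which a finite limit exists is a group containing an interval, hence it is $\mathbb R$. The function $\ell$ is additive and measurable, hence linear. With $c(0)=0$, this gives $c\equiv0$, a contradiction. So $c\equiv0$ and $\mu=\tilde\mu$. □

### 6.6. Proofs of Theorem 1 and of the corollaries

**Theorem 1.** By [H3] and continuity, the law of $(X^\mu(0),X^\mu(\tau))$ determines $p^\mu$. So 1 implies 2 by Theorem 3. Clearly 2 implies 3. If $I(b)<\infty$, apply Theorem 2 with $[t_1,t_2]\subset(s_0,s_1)$. Parts (a) and (b) contradict 3. □

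**Corollary 1.** In case (a), $\mu\in\mathcal M_0$ and Theorem 1 applies.

In case (b), $\mu\in\mathcal M$. Suppose that $1,g_1,\dots,g_K$ are independent. Choose a finite combination $\Lambda$ of point evaluations with $\Lambda1=1$ and $\Lambda g_j=0$ for all $j$. Applying $\Lambda$ to (8) gives

$$|c'(t)|=\big|\Lambda\big[\tilde\mu(t,\cdot+c(t))-\tilde\mu(t,\cdot)\big]\big|\le C|c(t)|.$$

So $c\equiv0$, and the coefficients agree.

If the family is dependent, a nontrivial combination of the $g_j$ is constant. Multiplying its coefficients by a nonzero $C^1$ function of $t$ with zero integral gives the same endpoint law as $\alpha=0$. □

**Corollary 2.** The Kullback-Leibler divergence between the laws of $X^\mu$ and $X^{\tilde\mu}$, started at the same point, is $\frac12\mathbb E\int(\mu-\tilde\mu)^2(t,X^\mu(t))dt$. By Pinsker's inequality and dominated convergence, each term of $U_N$ is continuous on $\mathcal K$. These terms are also bounded.

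The uniform strong law of large numbers on a compact parameter set shows that $U_N$ converges uniformly, almost surely, to a continuous function $U$. This function vanishes only at drifts giving the true law to $(X(0),X(\tau))$. By Theorem 1, its only zero is the true drift. Compactness gives the result. □

## 7. Appendix

### 7.1. Two comparison inequalities

**Theorem A** (Holley-Preston inequality; see Karlin and Rinott, 1980). *Let $\rho,\bar\rho$ be probability densities on $\mathbb R^d$ such that $\rho(u)\bar\rho(v)\le\rho(u\wedge v)\bar\rho(u\vee v)$ for all $u,v$. Then $\int f\rho\le\int f\bar\rho$ for every bounded measurable $f$ that is nondecreasing in each coordinate.*

**Theorem B** (Hargé, 2004). *Let $G$ be a Gaussian vector, and let $Y$ have a log-concave density with respect to the law of $G$. For every convex $f$,*

$$\mathbb Ef(Y-\mathbb EY)\le\mathbb Ef(G-\mathbb EG).$$

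### 7.2. Hermitian Brownian motion

**Theorem C** (Dyson, 1962; Grabiner, 1999). *Let $\mathsf H$ be a Hermitian matrix process started at a matrix with simple spectrum. Assume that its entries on and above the diagonal are independent Brownian motions, real on the diagonal and complex above it, with $\mathbb E|\mathsf H_{ij}(t)-\mathsf H_{ij}(0)|^2=t$. Then its ordered eigenvalues form the Doob transform, by the Vandermonde determinant, of independent Brownian motions killed at their first collision. In particular, given their values at time $1$, they are Brownian bridges conditioned not to meet.*
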